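# State-Bounded Knowledge and Action Bases: An Exact Criterion for Finite Abstraction and Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge and Action Bases (KABs) evolve a description logic knowledge base through actions that create individuals as function terms and assert equalities that are never retracted. Verification of first-order $\mu$-calculus properties is known to be decidable when runs generate boundedly many individuals. The case of *state-bounded* KABs, which bound only the number of individuals in use at one time, was left open. We show that state boundedness does not give decidability, and we determine what must be added. The *span* of a KAB counts the individuals that, according to the equalities known at the end of a run, are in use on both sides of one point of that run. Given a bound on the span, verification reduces to finite-state model checking, with no acyclicity assumption. For state-bounded KABs the condition is exact: the span is bounded iff finite bisimilar abstractions exist, iff verification is decidable for two interleaved copies, with one modality per copy. More generally, such an interleaving of finitely many state-bounded KABs has decidable verification iff every component does and at most one component has unbounded span.

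## 1. Introduction

A process that acquires data from its environment has in general infinitely many states, and its verification is decidable only under restrictions. For processes that act on a description logic knowledge base, the reference model is that of *Knowledge and Action Bases* (KABs), due to Bagheri Hariri, Calvanese, Montali, De Giacomo, De Masellis, and Felli (2013a). In a KAB, the result of a service call is a function term, distinct terms may turn out to be equal, and equalities persist and propagate by congruence. Those authors proved that $\mu\mathcal{L}_A$, a first-order $\mu$-calculus with quantification across states, is decidable over *weakly acyclic* KABs.

Up to equality, a weakly acyclic KAB generates only finitely many individuals. It therefore cannot process an endless sequence of new orders, even one at a time. In their conclusions, Bagheri Hariri et al. (2013a) propose two further directions. One is to bound the size of each state instead of the size of each run. The other is to verify large systems from their modules.

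In relational settings with nondeterministic inputs, state boundedness suffices for decidability, because a value that has left the database is indistinguishable from a fresh one (Belardinelli, Lomuscio, & Patrizi, 2014; Calvanese, De Giacomo, Montali, & Patrizi, 2018). This argument fails for KABs. A discarded term can be computed again, and one new equality can identify arbitrarily many discarded terms.

We show that the quantity to bound is the *span*. An individual counts towards the span from its first use to its last use, and identity is judged at the end of the run. Our results are the following.

1. **Decidability.** Given a KAB and a bound on its span, verification of $\mu\mathcal{L}_A$ reduces to finite-state model checking (Theorem 6). First-order LTL and CTL\* are decidable under the same assumption. Span-bounded KABs strictly include the weakly acyclic ones.
2. **Exactness.** A state-bounded KAB is span-bounded iff it has finite abstractions, iff verification is decidable for two interleaved copies of it (Theorem 7). Properties of an interleaving may say which component moves. Two copies cannot be replaced by one.
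3. **Composition.** An interleaving of state-bounded KABs has decidable verification iff each component does and at most one is not span-bounded (Theorem 8). Thus no method of verification can handle a larger class of state-bounded KABs together with their interleavings.
4. **Obtaining the bound.** The algorithm cannot dispense with the bound. However, for each $k$ there is a decidable sufficient condition for having span at most $k$, and every weakly acyclic KAB meets it for some $k$ (Section 6).

Sections 2 and 3 present KABs and the verification formalism. Section 4 contains the undecidability results, Section 5 the main theorems, and Section 6 the results on obtaining a bound. We discuss related work in Section 7 and conclude in Section 8.

## 2. Knowledge and Action Bases

We follow Bagheri Hariri et al. (2013a), taking the terms of the initial ABox to be constants.

### 2.1 Knowledge Bases

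A TBox $T$ is a finite set of *DL-Lite* concept inclusions, role inclusions and functionality assertions, in which functional roles are not specialized. Terms are built from constants and uninterpreted function symbols. An ABox $A$ is a finite set of *membership assertions* $N(t)$, $P(t,t')$ and *equality assertions* $t=t'$. The arguments of these assertions form the set $\mathrm{adom}(A)$. There is no unique name assumption. We call $A$ *consistent* if $(T,A)$ has a model.

Let $\equiv_A$ be the least congruence on ground terms that contains the equality assertions of $A$ and *respects functionality*. The latter means that if $(\mathsf{funct}\ P)\in T$, both $P(s,t)$ and $P(s',t')$ are in $A$, and $s\equiv_A s'$, then $t\equiv_A t'$, and symmetrically for $P^-$.

The *individuals* of $A$ are the classes of $\equiv_A$ that meet $\mathrm{adom}(A)$. A term is *live* in $A$ if it is an argument of a membership assertion, and an individual is live if it contains a live term. We write $M_A$ for the finite structure whose elements are the individuals of $A$ and whose facts are those induced by the membership assertions.

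An *ECQ* is a first-order formula with atoms $[x=y]$ and $[q]$, where $q$ is a union of conjunctive queries (UCQ). Atoms are evaluated under the certain answer semantics, and quantifiers range over $\mathrm{adom}(A)$. We use only the following known facts about *DL-Lite* (Calvanese, De Giacomo, Lembo, Lenzerini, & Rosati, 2007; Artale, Calvanese, Kontchakov, & Zakharyaschev, 2009; Bagheri Hariri et al., 2013a, Section 2).

**Theorem 1** *Let $T$ be a TBox.*

1. *One can compute a boolean UCQ $\mathit{viol}_T$ such that $A$ is inconsistent iff $M_A\models \mathit{viol}_T$.*
2. *For each ECQ $Q$, one can compute a first-order formula that defines the answers to $Q$ in $M_A$, for every consistent $A$.*
3. *If every disjunct of a UCQ mentions all its free variables, then its answers over a consistent ABox consist of live individuals.*

In particular, the live individuals are defined by the ECQ $\mathit{Live}(x)$, the disjunction of all $[N(x)]$, $[\exists y.P(x,y)]$ and $[\exists y.P(y,x)]$ over the names in use.

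### 2.2 Actions and Process

A KAB is a tuple $\mathcal K=(T,A_0,\Gamma,\Pi)$. The initial ABox $A_0$ is consistent, and its terms form a nonempty set $\mathcal C$ of constants. Actions, rules and properties use no other constants.

The finite set $\Gamma$ consists of *actions*, and $\mathcal F$ denotes the set of function symbols occurring in them. An action has parameters and finitely many *effects*
$$[q^+]\wedge Q^-\rightsquigarrow A'.$$
Here $q^+$ is a UCQ in which every disjunct mentions all the free variables. These include the free variables of the ECQ $Q^-$ and the parameters that the effect uses. Each term of $A'$ is a constant, a free variable of $q^+$, or a function symbol applied to such variables.

The *process* $\Pi$ is a finite set of rules $Q\mapsto\gamma$, where the free variables of the ECQ $Q$ are the parameters of $\gamma$. If $\theta$ is an answer to $Q$ in $A$, then $\gamma\theta$ is *enabled* in $A$. Its *result* is
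$$\mathrm{EQ}(A)\cup\bigcup A'\sigma,\qquad \mathrm{EQ}(A)=\{t=t' \mid t,t'\in\mathrm{adom}(A),\ t\equiv_A t'\}.$$
The union ranges over the effects of $\gamma$ and over the answers $\sigma$ to their conditions that agree with $\theta$. If the result $B$ is consistent, there is a transition $A\Rightarrow B$. A *run* is a finite sequence $A_0\Rightarrow\cdots\Rightarrow A_n$, and a *state* is an ABox that occurs in a run.

Note that $\mathrm{EQ}(A)$ mentions all of $\mathrm{adom}(A)$ and generates $\equiv_A$. Each individual of a state is therefore included in a unique individual of every later state, and we let the former stand for the latter.

Call $A$ and $B$ *similar* if ${\equiv_A}={\equiv_B}$ and $M_A=M_B$. When an action is applied to similar states with $\equiv_A$-equal parameters, it produces the same assertions up to $\equiv_A$, so the two results are similar. We may thus identify similar ABoxes and let variables range over individuals.

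## 3. Verification Formalism

The formulae of $\mu\mathcal L_A$ are
$$\Phi::= Q\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi,$$
where $Q$ is an ECQ and $Z$ occurs positively in the body of $\mu Z.\Phi$. The quantifier $\exists x$ chooses an individual of the current state, which $x$ continues to denote in later states. A variable $Z$ denotes a set of states, and $\mu Z.\Phi$ is the least fixpoint under the current values of the individual variables. We write $\mathsf{EF}\,\Phi$ for $\mu Z.(\Phi\vee\langle-\rangle Z)$. We also use simultaneous least fixpoints, which reduce to nested ones by Bekić's principle.

The *composition* $\mathcal K_1\|\cdots\|\mathcal K_n$ interleaves KABs that share no data. Its states are tuples of states, and an *$i$-transition* performs a transition in component $i$ only. In a formula over a composition, every individual variable and every ECQ belongs to one component, and an ECQ uses only variables of its own component. There is a modality $\langle i\rangle$ for each component, with dual $[i]$, and $\mathsf{EF}_i$ is defined accordingly.

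We say that *verification of a KAB or composition is decidable* if the set of closed formulae true in its initial state is recursive.

An abstraction must account for the individuals chosen by quantifiers. Let $h\ge0$, and let $\Delta$ be a finite set of ECQs with free variables among $x_1,\dots,x_h$. The labeled transition system $\Upsilon^{h,\Delta}_{\mathcal K}$ has as states the tuples $(A,o_1,\dots,o_m)$, where $m\le h$, $A$ is a state of $\mathcal K$, and the $o_l$ are individuals of $A$. Such a tuple is labeled by $m$ and by the queries of $\Delta$ over $x_1,\dots,x_m$ that it satisfies. There are three kinds of moves:

- $\mathsf{act}$ performs a transition of $\mathcal K$;
- $\mathsf{push}$ appends an individual of $A$, if $m<h$;
- $\mathsf{pop}$ removes the last individual, if $m>0$.

The initial state is $(A_0)$. An *$(h,\Delta)$-abstraction* of $\mathcal K$ is a finite system bisimilar to $\Upsilon^{h,\Delta}_{\mathcal K}$. We say that $\mathcal K$ *has finite abstractions* if one exists for all $h$ and $\Delta$.

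**Lemma 2** *Let $\mathcal S$ be a composition, possibly empty, and let $\Phi$ be a closed formula over $\mathcal K\|\mathcal S$. One can compute $h$ and $\Delta$ such that, from any $(h,\Delta)$-abstraction of $\mathcal K$, one can compute a closed formula $\Phi'$ with $\mathcal K\|\mathcal S\models\Phi$ iff $\mathcal S\models\Phi'$.*

*Proof.* Rename variables so that a $\mathcal K$-quantifier in the scope of exactly $m$ others binds $x_{m+1}$. Let $h$ be the nesting depth of these quantifiers, and let $\Delta$ be the set of $\mathcal K$-queries in $\Phi$.

Replace $\mathcal K$ by $\Upsilon^{h,\Delta}_{\mathcal K}$, its modality by $\langle\mathsf{act}\rangle$, its quantifiers by $\langle\mathsf{push}\rangle$, and its queries by labels. Replace each occurrence of a variable $Z$ by $\langle\mathsf{pop}\rangle^l Z$, where $l$ is the number of $\mathcal K$-quantifiers between that occurrence and its binder. Every occurrence of $Z$ is then evaluated with the tuple that was present at its binder, so truth is preserved.

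The new formula treats the first component purely modally, so we may replace that component by the abstraction. Finally, we eliminate the abstraction as in partial model checking (Andersen, 1995). For each of its states $p$, define $\Psi/p$ as follows:

- labels become truth values;
- $(\langle a\rangle\Psi)/p$ is the disjunction of $\Psi/p'$ over the $a$-successors $p'$ of $p$;
- $Z/p$ is a new variable $Z_p$, and $(\mu Z.\Psi)/p$ is component $p$ of the least solution of the equations $Z_{p'}=\Psi/p'$;
- all other constructs commute with $/p$.

Take $\Phi'=\Phi/p_0$, where $p_0$ is the initial state. □

For empty $\mathcal S$, the lemma reduces verification of $\mathcal K$ to finite-state model checking.

## 4. Verification of State-Bounded KABs

Since $\mathrm{adom}$ never shrinks, bounding it in every state amounts to bounding whole runs. We therefore count only the individuals in use. A KAB is *state-bounded* if there is a $b$ such that every state has at most $b$ live individuals.

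**Example 1** The KAB $\mathcal K_{\mathrm r}$ has an empty TBox, the initial ABox $\{N(c),\mathit{First}(c)\}$, and the actions
$$\begin{aligned}
\mathit{step}():\ &\{[N(x)]\rightsquigarrow\{N(f(x))\},\ \ [\mathit{First}(x)]\rightsquigarrow\{\mathit{First}(x)\}\},\\
\mathit{restart}():\ &\{[\mathit{First}(x)]\rightsquigarrow\{N(x)\}\}.
\end{aligned}$$
The process always allows $\mathit{step}$, and allows $\mathit{restart}$ when $[\mathit{First}(c)]$ holds. Thus $\mathcal K_{\mathrm r}$ enumerates $c,f(c),f(f(c)),\dots$ and may start over once. Each state has at most two live individuals. □

Let $\Theta(\vec x)$ be a formula without free fixpoint variables, and let $\vec o$ be individuals of a state $A$. The *distance* from $(A,\vec o)$ to $\Theta$ is the least number of transitions from $A$ to a state satisfying $\Theta(\vec o)$, or $\infty$ if there is no such state. We call $\Theta$ *unbounded* in $\mathcal K$ if arbitrarily large finite distances to $\Theta$ occur, and *bounded* otherwise.

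**Lemma 3** *If each of $\mathcal K_1$ and $\mathcal K_2$ has an unbounded formula, then verification of $\mathcal K_1\|\mathcal K_2$ is undecidable.*

*Proof.* Let $\Theta_i(\vec x_i)$ be unbounded in $\mathcal K_i$. Given a state of the composition and values for $\vec x_1,\vec x_2$, let $d_i$ be the distance to $\Theta_i$ in component $i$. Throughout, $\{i,j\}=\{1,2\}$. We use three facts:

- An $i$-transition leaves $d_j$ unchanged and lowers $d_i$ by at most one.
- If $e\le d_i<\infty$, some sequence of $e$ $i$-transitions lowers $d_i$ by exactly $e$.
- Consequently, every pair of natural numbers occurs as $(d_1,d_2)$.

Let $\langle i\rangle^{\le e}$ and $[i]^{\le e}$ quantify over sequences of at most $e$ $i$-transitions, including the empty one. For fixed $e$, the condition $d_i\le e$ is expressed by $\langle i\rangle^{\le e}\Theta_i$. Hence $d_i\ge e$ is expressible too.

*Comparing distances.* For integers $\alpha,\beta\ge1$, consider the formula
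$$\mu Z.\ \bigvee_{0\le e<\alpha}\big(d_i\le e\ \wedge\ d_j\ge\lceil \beta e/\alpha\rceil\big)\ \vee\ \big(d_j\ge\beta\ \wedge\ \langle i\rangle^{\le\alpha}[j]^{\le\beta}Z\big).$$
We claim that it defines the set $G$ of states where $d_i<\infty$ and $\beta d_i\le\alpha d_j$.

We show by induction on $d_i$ that the formula holds on $G$. If $d_i<\alpha$, the disjunct with $e=d_i$ applies. Otherwise $d_j\ge\beta$. Lower $d_i$ by $\alpha$. Any further $\beta$ or fewer $j$-transitions lower $d_j$ by at most $\beta$, and so lead to a state in $G$.

Conversely, $G$ is a prefixed point. The first disjuncts clearly imply membership in $G$. Suppose the last one holds with $Z=G$, and let $d_i'$ be the value after the chosen $i$-transitions. Taking no $j$-transition shows $d_i'<\infty$, so $d_i\le d_i'+\alpha<\infty$. If $d_j=\infty$, we are done. Otherwise, lowering $d_j$ by $\beta$ gives $\beta d_i'\le\alpha(d_j-\beta)$, and so $\beta d_i\le\alpha d_j$. This proves the claim.

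The conjunction of two such formulae expresses $d_j=\rho\, d_i<\infty$, for any positive rational $\rho$. For $\rho\le1$, put
$$\mathit{Mul}_i^{\rho}(\Psi)=\mathsf{EF}_j\big((d_j=\rho\,d_i<\infty)\wedge\Psi\big).$$
Call a state an *$(i,v)$-state* if $1\le v=d_i\le d_j<\infty$. From such a state, $j$-transitions can reach a state with $d_j=\rho v$ iff $\rho v$ is an integer. Any state so reached is a $(j,\rho v)$-state.

*Simulating a machine.* We reduce from the halting problem for deterministic two-counter machines started with both counters zero, using the prime-power encoding of Minsky (1967). The number $v=2^m3^nu$, with $u$ coprime to $6$, represents the counter values $m$ and $n$. Every increment consumes a factor $5$ of $u$, so that $v$ never has to increase.

For each instruction $\ell$ and each $i$, we take one equation, where $p\in\{2,3\}$ is the prime of the counter concerned:
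$$\begin{array}{ll}
X_{\ell,i}=\mathit{Mul}_i^{p/5}(X_{\ell',j}) & \text{increment and go to }\ell';\\[2pt]
X_{\ell,i}=\mathit{Mul}_i^{1/p}(X_{\ell',j})\vee\big(\neg \mathit{Mul}_i^{1/p}(\mathit{true})\wedge X_{\ell'',i}\big) & \text{decrement and go to }\ell'\text{, or go to }\ell''\text{ on zero};\\[2pt]
X_{\ell,i}=\mathit{true} & \text{halt}.
\end{array}$$
Consider the least solution at an $(i,2^m3^nu)$-state. If $X_{\ell,i}$ holds, then the machine halts from $(\ell,m,n)$, by induction on the stages of the fixpoint. If the machine halts from $(\ell,m,n)$ in $t$ steps and $5^t$ divides $u$, then $X_{\ell,i}$ holds, by induction on $t$. Hence, with $\ell_0$ the initial instruction, the machine halts iff the composition satisfies
$$\mathsf{EF}_1\mathsf{EF}_2\,\exists\vec x_1\exists\vec x_2.\big((d_2=d_1<\infty)\wedge\neg \mathit{Mul}_1^{1/2}(\mathit{true})\wedge\neg \mathit{Mul}_1^{1/3}(\mathit{true})\wedge X_{\ell_0,1}\big).\qquad\square$$

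**Theorem 4** *There is a fixed state-bounded KAB, with an empty TBox and no equality assertions in its effects, whose verification is undecidable.*

*Proof.* Take the union of two copies of $\mathcal K_{\mathrm r}$ over disjoint symbols. Let each action of copy $i$ also preserve the concepts $N$ and $\mathit{First}$ of the other copy, and add to it the effect $[N_i(x)]\rightsquigarrow\{\mathit{Moved}_i(c_i)\}$. States have at most four live individuals. Define $\langle i\rangle\Psi$ as $\langle-\rangle([\mathit{Moved}_i(c_i)]\wedge\Psi)$, and let $\Theta_i=[N_i(x_i)]$.

After $n$ steps and a restart of copy $i$, the term $f_i^n(c_i)$ has distance $n$. Terms of the other copy always have distance $\infty$. The three facts used in Lemma 3 therefore hold, and its proof applies. □

The second copy is essential.

**Proposition 5** *Verification of $\mathcal K_{\mathrm r}$ is decidable.*

*Proof.* Identify $f^l(c)$ with $l$. Before the restart, the states are $p_n$, with $N=\{n\}$ and individuals $0,\dots,n$. After a restart from $p_n$, they are $s_{n,m}$, with $N=\{m\}$ and individuals $0,\dots,\max(n,m)$. We translate formulae into monadic second-order logic (MSO) over $(\mathbb N,<)$, which is decidable (Büchi, 1962).

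For each $n$, the set $\{s_{n,m}\mid m\ge0\}$ is closed under transitions. On it, formulae translate directly, with $n$ as a parameter and fixpoints as set quantifiers.

On the states $p_n$, we let set variables range over sets of such states. We translate $\langle-\rangle\Psi$ at $p_n$ as "$\Psi$ holds at $p_{n+1}$, or $\hat\Psi$ holds at $s_{n,0}$". Here $\hat\Psi$ is $\Psi$ with its free fixpoint variables replaced, recursively and without capture, by their fixpoint formulae. This is correct because the part of a fixpoint inside a transition-closed set can be computed first, and then held fixed while the rest is computed. □

## 5. Verification of Span-Bounded KABs

Let $A_0\Rightarrow\cdots\Rightarrow A_n$ be a run, and let $i\le n$. An individual of $A_n$ *spans* $i$ if it includes a live individual of some $A_j$ with $j\le i$, and also a live individual of some $A_{j'}$ with $j'\ge i$. The *span* of $\mathcal K$ is the supremum, over all runs and all $i$, of the number of individuals that span $i$. We call $\mathcal K$ *span-bounded* if its span is finite.

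Taking $i=n$ shows that a KAB of span $k$ has at most $k$ live individuals in each state. The converse fails: $\mathcal K_{\mathrm r}$ is not span-bounded, since all the terms computed before a restart can be computed again after it.

**Example 2** Let the TBox be empty and $A_0=\{\mathit{Order}(o),\mathit{Cust}(c_1),\mathit{Cust}(c_2)\}$. The following actions are always enabled, with customers as parameters:
$$\begin{aligned}
\mathit{next}():\ &[\mathit{Order}(x)]\rightsquigarrow\{\mathit{Order}(\mathit{nx}(x))\},\\
\mathit{quote}(z):\ &[\mathit{Order}(x)\wedge \mathit{Cust}(z)]\rightsquigarrow\{\mathit{Price}(\mathit{pr}(z,x))\},\\
\mathit{merge}(z,z'):\ &[\mathit{Cust}(z)\wedge \mathit{Cust}(z')]\rightsquigarrow\{z=z'\}.
\end{aligned}$$
In addition, $\mathit{next}$ preserves $\mathit{Cust}$, and the other two actions preserve all concepts.

This KAB generates infinitely many individuals and is not weakly acyclic. A single $\mathit{merge}$ can identify the two prices of arbitrarily many past orders. Yet the span is at most $5$, since only the customers, the current order and its prices can span a position. □

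Our main results are the following.

**Theorem 6** *Given a KAB $\mathcal K$, a bound on its span, $h$ and $\Delta$, one can compute an $(h,\Delta)$-abstraction of $\mathcal K$. Hence, given $\mathcal K$, a bound on its span, and a closed $\mu\mathcal L_A$ formula $\Phi$, one can decide whether $\mathcal K\models\Phi$.*

**Theorem 7** *For a state-bounded KAB $\mathcal K$, the following are equivalent:*

*(a) $\mathcal K$ is span-bounded;*

*(b) $\mathcal K$ has finite abstractions;*

*(c) verification of $\mathcal K\|\mathcal K$ is decidable.*

**Theorem 8** *Let $\mathcal K_1,\dots,\mathcal K_n$ be state-bounded. Verification of $\mathcal K_1\|\cdots\|\mathcal K_n$ is decidable iff verification of each $\mathcal K_i$ is decidable and $\mathcal K_i$ is span-bounded for all but at most one $i$.*

The proof has five steps.

1. **Codes.** We write the runs of a state-bounded KAB as words over a finite alphabet.
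2. **Equality on tokens.** Entailed equality is the least equivalence on term occurrences that satisfies four rules. If the span is bounded, boundedly many of its classes cross any point of the word.
3. **Definability.** We define this least equivalence in MSO by intersecting only the equivalences that MSO can represent. This places no bound on the intermediate stages of congruence closure.
4. **Finite abstraction.** MSO types give the required bisimulation.
5. **From distances to span.** Conversely, the span is bounded as soon as two specific formulae are bounded.

### 5.1 Codes

Fix $\mathcal K$, a number $b\ge1$, a set $R$ of $b$ *registers*, and a constant $c_0\in\mathcal C$. Let $S$ be the finite set consisting of the constants, the registers, and the expressions $f(\vec r)$ with $f\in\mathcal F$ and $\vec r$ a tuple of registers. A *letter* is a triple $(H,E,\kappa)$, where $H$ is an ABox over $S$, $E\subseteq S\times S$, and $\kappa:R\to S$. Let $\Lambda$ be the finite set of letters.

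A word $w=(H_0,E_0,\kappa_0)\cdots(H_n,E_n,\kappa_n)$ determines maps $\mathit{val}_j$ from $S$ to ground terms. They fix constants, commute with function symbols, and satisfy
$$\mathit{val}_0(r)=c_0,\qquad \mathit{val}_{j+1}(r)=\mathit{val}_j(\kappa_j(r)).$$
The word also determines the ABoxes $B_0=\mathit{val}_0(H_0)$ and $B_{j+1}=\mathrm{EQ}(B_j)\cup \mathit{val}_{j+1}(H_{j+1})$. We write $B(w)$ for $B_n$.

We call $w$ a *code* if the following hold for every $j\le n$.

- **(C1)** If $j=0$, then $H_j=A_0$. Otherwise, for some $\gamma\theta$ enabled in $B_{j-1}$, the set $H_j$ is the union of the sets $A'\tau$. Here $[q^+]\wedge Q^-\rightsquigarrow A'$ ranges over the effects of $\gamma$, and $\tau$ ranges over the maps from the free variables of $q^+$ to $R$ such that $\mathit{val}_j\circ\tau$ satisfies the condition in $B_{j-1}$ and agrees with $\theta$ modulo $\equiv_{B_{j-1}}$.
- **(C2)** $B_j$ is consistent.
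- **(C3)** $E_j=\{(s,s')\mid \mathit{val}_j(s)\equiv_{B_j}\mathit{val}_j(s')\}$.
- **(C4)** Each $\kappa_j(r)$ is a constant or an argument of a membership assertion of $H_j$. Each live individual of $B_j$ contains some term $\mathit{val}_j(\kappa_j(r))$.

We call $w$ an *attempt* if its nonempty proper prefixes are codes and (C1) holds for $j=n$.

**Lemma 9** *Let $w$ be a code. The ABoxes $B(w\lambda)$, for attempts $w\lambda$, are exactly the results of the actions enabled in $B(w)$. If such a result is consistent and has at most $b$ live individuals, then $\lambda$ can be chosen so that $w\lambda$ is a code. If $A_0$ has at most $b$ live individuals, there is a code of length one.*

*Proof.* By Theorem 1, the answers to the condition of an effect consist of live individuals. By (C4), each live individual of $B_n$ contains a term $\mathit{val}_{n+1}(r)$. So for $H_{n+1}$ as in (C1), the set $\mathit{val}_{n+1}(H_{n+1})$ consists of the assertions produced by $\gamma\theta$, up to $\equiv_{B_n}$. This gives the first claim.

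For the other two claims, define $E$ by (C3). Let $\kappa$ assign one register to each live individual, and send the remaining registers to $c_0$. □

### 5.2 Equality on Tokens

A *token* of an attempt $w$ is a pair $(j,s)\in\{0,\dots,n\}\times S$. Its *position* is $j$, and its *value* is $\mathit{val}_j(s)$. It is *known* if $s$ is an argument of an assertion of $H_j$. The values of the known tokens form $\mathrm{adom}(B_n)$. We write $u\sim_w u'$ if the values of $u$ and $u'$ are $\equiv_{B_n}$-equal.

An equivalence $\approx$ on tokens is *closed* if it satisfies the following rules.

- **(E1)** $(0,r)\approx(0,c_0)$. For $j<n$, also $(j,c)\approx(j+1,c)$ and $(j,\kappa_j(r))\approx(j+1,r)$. Here $r\in R$ and $c\in\mathcal C$.
- **(E2)** $(j,s)\approx(j,s')$ if $j<n$ and $(s,s')\in E_j$, or if $j=n$ and $s=s'$ is in $H_n$.
- **(E3)** $(j,f(\vec r))\approx(j',f(\vec r\,'))$ if $(j,r_l)\approx(j',r'_l)$ for all $l$.
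- **(E4)** On the tokens at position $n$, the relation $\approx$ respects functionality for the role assertions of $H_n$.

Rule (E4) concerns only the last position, because earlier role assertions are no longer in force. Their consequences are recorded in the sets $E_j$.

**Lemma 10** *For every attempt $w$, the relation $\sim_w$ is the least closed equivalence.*

*Proof.* Since the congruences $\equiv_{B_j}$ grow with $j$, the relation $\sim_w$ is closed. Let $\approx$ be any closed equivalence.

By (E1), each token $(j,r)$ is related to a token with the same value whose second component is not a register. Using (E1) for constants and (E3) for function terms, induction on terms shows that tokens with the same value are related.

Thus $\approx$ induces an equivalence on the set $V$ of token values. This set is closed under subterms, and by (E3) the equivalence is closed under congruence within $V$. It is therefore the restriction to $V$ of the congruence $\equiv$ that it generates on all terms (Nelson & Oppen, 1980).

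For $j<n$, the congruence $\equiv_{B_j}$ is generated by $\equiv_{B_{j-1}}$, if $j>0$, together with pairs of values of tokens at position $j$. By (C3), (E2) and induction, it is contained in $\equiv$. So $\equiv$ contains all the equality assertions of $B_n$, using (E2) for the new ones. By (E4), it respects functionality in $B_n$. Hence $\equiv_{B_n}$ is contained in $\equiv$, and $\sim_w$ is contained in $\approx$. □

A class of tokens *crosses* $i$ if it has a token at a position $\le i$ and a token at a position $>i$. The *width* of an equivalence is the largest number of classes that cross one position. Let $a$ be the largest arity in $\mathcal F$, and put
$$W_k=|S|+|\mathcal F|\,(k+|\mathcal C|)^a.$$

**Lemma 11** *Let $w$ be an attempt. Suppose that, in the sequence $B_0,\dots,B_n$, at most $k$ individuals of $B_n$ span each $i<n$. Then $\sim_w$ has width at most $W_k$.*

*Proof.* Consider the pairs required by (E1)–(E4) when the premises are evaluated in $\sim_w$. The equivalence they generate is closed and is contained in $\sim_w$, so by Lemma 10 it equals $\sim_w$. A class that crosses $i$ therefore contains such a pair, at positions $j\le i<j'$. This pair comes from (E1) or (E3).

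In the first case, the class contains a token at position $i$. There are at most $|S|$ such classes.

In the second case, the pair consists of $(j,f(\vec r))$ and $(j',f(\vec r\,'))$. By (C4), the value of $(j,r_l)$ is a constant or is live in $B_{j-1}$. Likewise, the value of $(j',r_l')$ is a constant or is live in $B_{j'-1}$. These two values belong to one individual of $B_n$. Since $j-1\le i\le j'-1$, that individual contains a constant or spans $i$. The class is determined by $f$ and these individuals, which leaves at most $|\mathcal F|(k+|\mathcal C|)^a$ possibilities. □

### 5.3 Definability

We use MSO on finite words over $\Lambda$. A token is represented by a position variable together with a case distinction over $S$.

Fix $k$. Suppose that each token is given one of $W_k+|S|$ colors, and that each color is given a set of *marked* positions. Relate two tokens at positions $j\le j'$ if they have the same color and no position in $(j,j']$ is marked for that color. This always defines an equivalence, which we call *representable*. MSO can quantify over representable equivalences.

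Every equivalence of width at most $W_k$ is representable. To see this, assign to each class the interval from its first position to its last. A position lies in at most $W_k+|S|$ of these intervals. Color the intervals greedily from left to right, so that intersecting intervals get different colors, and mark the left end of each interval for its color.

Let $\sim'_w$ be the intersection of all closed representable equivalences, one of which is the total relation. Closedness is first-order expressible, so $\sim'_w$ is MSO-definable. For every attempt $w$, Lemma 10 gives
$${\sim_w}\subseteq{\sim'_w},\quad\text{with equality if }\sim_w\text{ has width at most }W_k.\tag{1}$$

Let $M'_w$ be the structure whose elements are the known tokens modulo $\sim'_w$, with the facts given by $H_n$. By (1), it is a homomorphic image of $M_{B(w)}$.

**Lemma 12** *Let $\mathcal K$ have span at most $k\ge 1$, and let $b=k$. One can compute an MSO sentence that defines the codes. For each ECQ $Q$, one can also compute an MSO formula that defines, in every code $w$, the tuples of known tokens whose values satisfy $Q$ in $B(w)$.*

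*Proof.* Let $w$ be an attempt.

If $B(w)$ is consistent, then $B_0,\dots,B_n$ is a run by Lemma 9. Lemma 11 and (1) give ${\sim'_w}={\sim_w}$, so $M'_w$ is isomorphic to $M_{B(w)}$.

If $B(w)$ is inconsistent, the bound on the span does not apply. However, $M_{B(w)}$ satisfies $\mathit{viol}_T$, and so does $M'_w$, because UCQs are preserved by homomorphisms.

Hence $B(w)$ is consistent iff $M'_w\not\models\mathit{viol}_T$, and in that case $\sim'_w$ and $M'_w$ are exact. The formulae for ECQs now come from Theorem 1.

For the sentence, state (C1)–(C4) for every prefix, with $\sim'$ and $M'$ in place of $\sim$ and $M$. We check its correctness by induction on prefixes. Condition (C1) at $j$ queries only the preceding prefix, which is a code, so it is evaluated correctly. If it holds, the prefix is an attempt, so (C2) is evaluated correctly. If (C2) holds too, then (C3) and (C4) are evaluated correctly. □

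### 5.4 Finite Abstraction

We use standard facts about MSO types of finite words with distinguished positions (see Thomas, 1997). For each quantifier rank and number of positions, there are finitely many types, and formulae defining them can be computed. Equality of types is preserved when the same letter is appended to both words. Satisfiability of MSO on finite words is decidable.

**Lemma 13** *Under the assumptions of Lemma 12, one can compute an $(h,\Delta)$-abstraction of $\mathcal K$ for all $h$ and $\Delta$.*

*Proof.* A *pointed code* is a code $w$ with known tokens $(j_1,s_1),\dots,(j_m,s_m)$, where $m\le h$. Let $\mathsf{act}$ append a letter so that the word remains a code. Let $\mathsf{push}$ append a known token, and let $\mathsf{pop}$ remove the last token.

Map each pointed code to $B(w)$ together with the individuals of its tokens, and give it the label of its image. By Lemma 9, this map is a bisimulation with $\Upsilon^{h,\Delta}_{\mathcal K}$.

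Let $p$ bound the quantifier ranks of the sentence of Lemma 12 and of the formulae for the queries in $\Delta$. The *profile* of a pointed code consists of $s_1,\dots,s_m$ and, for each $l=0,\dots,m$, the type of $(w,j_1,\dots,j_l)$ of rank $p+h-l$. Having the same profile is a bisimulation:

- Labels agree, since $p+h-m\ge p$.
- An $\mathsf{act}$ move is matched by appending the same letter. The types remain equal, so the second word is also a code.
- A $\mathsf{push}$ of $(j,s)$ is matched using equality of the types of rank $p+h-m$. This gives a position $j'$ for which the extended types of rank $p+h-m-1$ agree. In particular, $j$ and $j'$ carry the same letter, so $(j',s)$ is known.
- A $\mathsf{pop}$ move truncates both profiles in the same way.

There are finitely many profiles, and each is MSO-definable. Which profiles occur, which labels they carry, and which moves connect them are therefore MSO satisfiability questions. The quotient is thus computable. Its initial state is the profile of any code of length one with no tokens. □

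### 5.5 From Distances to Span

It may seem that an unbounded span forces some old individual to be far from its next use. This need not be so, since another branch may merge all old individuals with a live one in a single step. We therefore measure the time needed to tell two old individuals apart. Define
$$\Theta_{\mathrm{sep}}(x,x',y)=[x=y]\wedge\neg[x'=y],\qquad \Theta_{\mathrm{wit}}(x,x')=\exists y.\big(\mathit{Live}(y)\wedge\mathsf{EF}\,\Theta_{\mathrm{sep}}(x,x',y)\big).$$

**Lemma 14** *If $\mathcal K$ is state-bounded, and both $\Theta_{\mathrm{sep}}$ and $\Theta_{\mathrm{wit}}$ are bounded in $\mathcal K$, then $\mathcal K$ is span-bounded.*

*Proof.* Let $D$ bound the finite distances to both formulae, and use codes with $b$ a bound on the number of live individuals.

Take a run $A_0\Rightarrow\cdots\Rightarrow A_n$, and let $o_1,\dots,o_m$ be the distinct individuals of $A_n$ that span $i$. For each $l$, choose a term $t_l\in o_l$ in $\mathrm{adom}(A_i)$, and a term $u_l\in o_l$ that is live in some $A_{j_l}$ with $j_l\ge i$.

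Let $l\ne l'$. Then $\Theta_{\mathrm{sep}}(t_l,t_{l'},u_l)$ holds in $A_n$, so $\Theta_{\mathrm{wit}}(t_l,t_{l'})$ holds in $A_{j_l}$. By the choice of $D$, the latter also holds in some state $A'$ at most $D$ transitions from $A_i$. Let $u$ be a live term of $A'$ that witnesses it. Again by the choice of $D$, some state $A''$ at most $D$ transitions from $A'$ satisfies
$$t_l\equiv_{A''}u\quad\text{and}\quad t_{l'}\not\equiv_{A''}u.$$

Fix a code $w$ for $A_0,\dots,A_i$. Consider the triples $(v,j,s)$ such that $wv$ is a code, $|v|\le2D$, and $(j,s)$ is a token of $wv$ with $j\ge i$. There are at most $L=(2D+1)^2\,|\Lambda|^{2D}\,|S|$ of them. Each defines a set
$$I_{v,j,s}=\{l\mid t_l\equiv_{B(wv)}\mathit{val}_j(s)\}.$$
By Lemma 9, the path to $A''$ and the individual of $u$ are described by one such triple. Hence, for all $l\neq l'$, one of these sets contains $l$ but not $l'$. It follows that $m\le2^L$, a bound that depends neither on the run nor on $i$. □

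### 5.6 Putting It All Together

*Proof of Theorem 6.* Combine Lemma 13 with Lemma 2, for empty $\mathcal S$. □

*Proof of Theorem 7.* Assume (a). Then (b) holds by Lemma 13, and (c) follows by applying Lemma 2 twice.

Assume (c). By Lemma 3, no formula is unbounded in $\mathcal K$. Lemma 14 gives (a).

Assume (b). Take an abstraction for $h=3$ and $\Delta=\{[x_1=x_3],\,[x_2=x_3],\,\mathit{Live}(x_3)\}$. In $\Upsilon^{h,\Delta}_{\mathcal K}$, the tuples with $m=3$ that satisfy $\Theta_{\mathrm{sep}}$ are determined by their labels. The tuples with $m=2$ that satisfy $\Theta_{\mathrm{wit}}$ are those from which the former can be reached by one $\mathsf{push}$ of a live individual followed by $\mathsf{act}$ moves. Both sets are invariant under bisimilarity, and so are the $\mathsf{act}$-distances to them. Every finite distance is therefore smaller than the number of states of the abstraction. Lemma 14 gives (a). □

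*Proof of Theorem 8.* Suppose that verification of the composition is decidable. A formula need not mention all the components, so verification is decidable for each component and for each pair. If two components were not span-bounded, each would have an unbounded formula by Lemma 14, contradicting Lemma 3.

Conversely, Lemmas 13 and 2 eliminate the span-bounded components one at a time. What remains is the empty composition or a single KAB with decidable verification. □

By Proposition 5, condition (c) of Theorem 7 cannot be weakened to decidability for $\mathcal K$ alone.

Lemma 12 also applies to logics that quantify over paths. By *first-order CTL\** we mean CTL\* over maximal paths, with ECQs as atoms, in which $\exists x$ may be applied to both state and path formulae and ranges over the individuals of the current state. It includes first-order LTL.

**Corollary 15** *Given a KAB, a bound on its span, and a closed first-order CTL\* formula, one can decide whether the KAB satisfies the formula.*

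*Proof.* Fix a code of length one. By Lemma 12, the codes that extend it form an MSO-definable subtree of the full $|\Lambda|$-ary tree. By Lemma 9, the maximal branches from a node $w$ describe exactly the maximal paths from $B(w)$.

Translate path quantifiers as quantifiers over these branches, and individual quantifiers as quantifiers over the known tokens of the current code. Translate ECQs by Lemma 12, relativized to the path from the root to the current node. MSO on the full tree is decidable (Rabin, 1969). □

## 6. Obtaining a Bound on the Span

The algorithm of Theorem 6 receives a bound as part of its input. This is necessary.

**Proposition 16** *No algorithm that is given only a span-bounded KAB decides whether it satisfies $\mathsf{EF}[\mathit{Done}(c)]$.*

*Proof.* Take a deterministic Turing machine with initial configuration $I$ and successor function $\mathit{succ}$. Consider the pairs of words
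$$\big(C_1\#\cdots C_n\#\,H\#\dashv,\ \ I\#\,\mathit{succ}(C_1)\#\cdots \mathit{succ}(C_n)\#\dashv\big),$$
where the $C_l$ are non-halting configurations, $H$ is a halting one, and $\dashv$ is an end marker. These pairs are generated by a finite automaton that writes one letter on one of two tapes at each transition. At most one pair has equal components, and such a pair exists iff the machine halts.

A KAB follows a path of this automaton, storing the control state as a concept on a constant $c$. It keeps one current term for each tape, initially the constants $e_1$ and $e_2$. To write $\sigma$ on a tape with current term $x$, it asserts $\mathit{lab}(x)=c_\sigma$ and replaces $x$ by $f(x)$. The constants $c_\sigma$ are kept in pairwise disjoint concepts.

In an accepting state, a final action asserts $e_1=e_2$ and $\mathit{Done}(c)$, after which no action is enabled. By congruence, the result of this action is consistent iff the two words are equal. So the formula holds iff the machine halts.

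In a run without the final action, only the individuals of the constants and of the two current terms can span a position. Only finitely many runs contain the final action. The KAB is therefore span-bounded whether or not the machine halts. □

A stronger condition can be tested. A *tentative run* is a sequence $A_0,\dots,A_n$ in which $A_0,\dots,A_{n-1}$ is a run and $A_n$ is the result of an enabled action, consistent or not. For $i<n$, an individual $o$ of $A_i$ is *reused* if

- $o$ includes a live individual of some $A_j$ with $j\le i$, and
- the individual of $A_n$ that includes $o$ also includes a live individual of some $A_{j'}$ with $j'\ge i$.

We call $\mathcal K$ *$k$-certified* if every state has at most $k$ live individuals and, for every tentative run and every $i<n$, at most $k$ individuals of $A_i$ are reused.

**Theorem 17**

1. *A $k$-certified KAB has span at most $k$.*
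2. *Given $\mathcal K$ and $k\ge1$, one can decide whether $\mathcal K$ is $k$-certified.*
3. *Every weakly acyclic KAB is $k$-certified for some $k$. So is every span-bounded KAB with no functionality assertions and no equality assertions in $A_0$ or in effects.*

*Proof.* (1) For $i<n$, every individual that spans $i$ includes a reused individual of $A_i$. For $i=n$, the spanning individuals are the live ones.

(2) Check that $A_0$ has at most $k$ live individuals, and let $b=k$. An attempt *fails* if either

- (i) some $B_i$ with $i<n$ has more than $k$ reused individuals, or
- (ii) $B_n$ is consistent and has more than $k$ live individuals.

By Lemma 9, a shortest counterexample to $k$-certification is described by an attempt. So $\mathcal K$ is $k$-certified iff there is no failing attempt whose proper prefixes do not fail.

Express this property of words in MSO, with $\sim'$ and $M'$ in place of $\sim$ and $M$. We show by induction on prefixes that all tests are correct up to and including the first failure. Let $w$ be an attempt such that ${\sim'}={\sim}$ on its proper prefixes.

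If (i) holds, the test detects it. Indeed, the individuals of $B_i$ are counted exactly, and passing from $\sim_w$ to the larger relation $\sim'_w$ can only make more of them reused.

If (i) does not hold, then Lemma 11 applies, so ${\sim'_w}={\sim_w}$. The tests for (i), (ii) and (C2)–(C4) are then exact, and so is the test for (C1) at the next letter.

The question thus reduces to MSO satisfiability on finite words.

(3) In a weakly acyclic KAB, one finite set $U$ of terms meets every live individual of every state (Bagheri Hariri et al., 2013a, Section 7). Every reused individual then meets $U$, so we may take $k=|U|$.

In the second case, each $\equiv_A$ is the identity. A reused individual either spans $i$ in the run $A_0,\dots,A_{n-1}$ or is live in $A_n$. By Lemma 9, at most $|S|$ individuals are live in $A_n$. □

Trying $k=1,2,\dots$ and then applying Theorem 6 gives a procedure that needs no bound as input. It is correct whenever it terminates, and it terminates on every KAB that is $k$-certified for some $k$.

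## 7. Related Work

### 7.1 Boundedness in Data-Aware Processes

For relational systems, Bagheri Hariri, Calvanese, De Giacomo, Deutsch, and Montali (2013b) obtain decidability from run boundedness when services are deterministic. When services are nondeterministic, they obtain it from state boundedness, for a weaker logic. Extensions of KABs with inconsistency handling and Golog programs assume run boundedness (Calvanese, Kharlamov, Montali, Santoso, & Zheleznyakov, 2013; Santoso, 2016).

The results on state-bounded systems by Belardinelli et al. (2014) and Calvanese et al. (2018) require the future to depend only on the current bounded database, up to renaming. Function terms and persistent equalities violate this requirement. Calvanese et al. (2018) also prove first-order LTL undecidable in their setting. This is consistent with Corollary 15, because there a discarded value may return at any time.

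Encoding runs as words in order to use MSO is an established technique (Madhusudan & Parlato, 2011). Abdulla, Aiswarya, Atig, Montali, and Rezine (2016) apply it to linear-time properties of recency-bounded runs.

### 7.2 Uninterpreted Programs

State-bounded KABs resemble program schemes, for which undecidability results are classical (Luckham, Park, & Paterson, 1970). Proposition 16 adapts the usual reduction from Post's correspondence problem in that area.

The closest positive result is due to Mathur, Madhusudan, and Viswanathan (2019), who decide the correctness of *coherent* and *$k$-coherent* uninterpreted programs. They relate coherence to bounded pathwidth, and they decide $k$-coherence for given $k$. These ideas lie behind our notion of width and our Theorem 17. Govind, Shoham, and Gurfinkel (2021) show that coherent programs are bisimilar to finite-state systems.

Coherence requires an equality to be assumed before the superterms it affects are discarded. This excludes the $\mathit{merge}$ action of Example 2, for any fixed number of ghost variables. Our results allow such late equalities and cover branching-time properties with quantification across states. They also show that, for state-bounded KABs, the condition we use is necessary for finite abstraction.

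### 7.3 Products and Fixpoint Logics

Asynchronous products preserve decidability of first-order logic with reachability, but this fails for stronger logics (Wöhrle & Thomas, 2007). Lemma 3 gives undecidability for any two components with unbounded distances, even when the steps that reduce a distance cannot be recognized.

Its comparison formula is a modal variant of stage comparison (Moschovakis, 1974). That unbounded inductions give rise to arithmetic is known for least fixpoint logic on finite structures (Lindell & Weinstein, 2000; Bhaskar & Kruckman, 2021). Computing by multiplication with fixed fractions goes back to Minsky (1967) and Conway (1972).

## 8. Conclusions

For state-bounded KABs, bounded span is equivalent both to the existence of finite abstractions and to decidability of verification for two interleaved copies. Given a bound on the span, $\mu\mathcal L_A$ and first-order CTL\* can be verified, although the KAB may create infinitely many individuals and merge arbitrarily old ones. Among the classes of state-bounded KABs whose compositions all have decidable verification, the span-bounded KABs form the largest.

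Three questions remain. Our procedures go through MSO, and we have not established elementary complexity bounds for them. A single state-bounded KAB of unbounded span may or may not have decidable verification (Proposition 5 and Theorem 4), and we have not classified these cases. Finally, our characterization does not cover KABs whose states grow without bound.
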